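\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{dsfont,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Vio}{Vio}

\begin{document}

\title{Learning Individual Preferences from Anonymous Cache Hits using Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station caches $C$ out of $N$ contents, recommends $R$ contents to each of $U$ users, and sees only the total number of requests for each cached content. The users' preferences and recommendation acceptabilities are unknown, and the mean counts reveal only an aggregate of the preferences. We show that personalized recommendations nevertheless make every individual preference distribution learnable, and we determine the cost up to constant factors. With one request per user per slot and acceptabilities bounded away from $0$ and $1$, reaching $\ell_1$ accuracy $\eps$ takes $\Theta\big(N^2U(1+UR/C)/(C\eps^2)\big)$ slots. If the number of requests per user is random and bounded, this is multiplied by $(1+UR/N)^{k-2}$, where $k$ is the order of the first nonzero factorial cumulant of that number beyond its mean. The lower bound covers all adaptive policies. We then address a problem left open by Pavamana and Singh: caching under recommendation quality constraints that depend on the unknown preferences. As a function of $U$ and a long horizon $T$, the minimax value of the larger of regret and constraint violation is $\tilde\Theta(U^{1+k/3}T^{2/3})$.
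\end{abstract}

\section{Introduction}

An edge cache serves more requests when the users are steered towards the contents that it holds. Such steering is acceptable only if the recommended contents suit the person who receives them. Joint caching and recommendation therefore needs the preferences of individual users, whereas caching alone needs only the overall popularities.

Pavamana and Singh~\cite{source} study this problem under very weak feedback. Their algorithms see one counter per cached content, which does not record who made the requests, and they see nothing about the other contents. The authors regard the individual preferences as impossible to estimate, since recommendations distort the requests, and work with aggregate request rates. They state a per-user recommendation quality constraint~\cite[Remark~3]{source} and leave it for future work. This constraint involves the individual preferences, so no aggregate can certify it.

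We ask whether the individual preferences can be learned from these counters at all, and at what cost. They can, and the recommendations are what makes it possible. A user who follows a recommendation does not spend that request on a content of her own choice. The counter of a content recommended to her is therefore negatively correlated with the counters of the contents she likes. Randomizing the lists isolates each user's share of this correlation. We prove that a policy built on this effect is optimal up to a constant factor.

\subsection{Related Works}

Offline formulations of joint caching and recommendation~\cite{chatz,tsigkari} take the preferences as input. Liu and Yang~\cite{liu} learn the users' responsiveness from requests that carry user identities, assuming known preferences, and leave joint learning open. Caching with hit-only feedback is treated as a bandit problem in~\cite{blasco,bura,source}, where the popularities being learned are aggregates. To our knowledge, no consistent estimator of individual preferences was known for the feedback of~\cite{source}.

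Individual parameters have been recovered from sums in other settings. In anonymous bandits~\cite{esfandiari}, the learner chooses which users enter each sum. In statistical disclosure attacks on mixes~\cite{danezis,lsda}, the attacker sees which users are active in each round. First moments suffice in both cases, whereas here they cannot separate the users' preferences. Xu et al.~\cite{xu} derive partial identification bounds for comparing recommenders from unlinked item counts.

The closest phenomenon appears in Shvets~\cite{shvets}. There, one user sends a visible tag and a correlated bundle of messages into an i.i.d.\ crowd, and the asymptotics for a finite family of hypotheses depend on the first degree at which factorial moments differ. In our problem the tags are themselves anonymous, are chosen adaptively, and compete for cache space, and the bounds are uniform in $N,U,C,R$.

We borrow several tools. Our estimator uses Good's roots-of-unity formula for cumulants~\cite{good}. Our lower bounds use Assouad's method~\cite{tsybakov}, convolution expansions of the kind used in Poisson approximation~\cite{roos}, and the idea from shuffle privacy that a message hides among other users' messages with an overlapping distribution~\cite{balle,feldman}.

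\paragraph*{\textbf{Our Contributions}}
We determine the number of slots needed to learn all the preferences, with no logarithmic gap (Theorems~\ref{thm:ub} and~\ref{thm:lb}). It exceeds the number needed when requests carry user identities by a factor of order
\begin{equation}\label{eq:Pi}
\Pi:=U\Big(1+\frac{UR}{C}\Big)\Big(1+\frac{UR}{N}\Big)^{k-2},
\end{equation}
where $k=2$ in the model of~\cite{source}. The main technical step is a non-asymptotic bound on the information that the counters carry about individual users under arbitrary recommendations (Lemma~\ref{lem:info}). For the quality-constrained problem, we prove upper and lower bounds that match in $U$ and $T$ up to a logarithm (Theorems~\ref{thm:regub} and~\ref{thm:reglb}). They match in the other parameters too when $R$ is of order $C$, or on the class of instances in which no content draws more than an $O(1/C)$ share of the demand.

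\paragraph*{Organisation of the paper}
Section~\ref{sec:model} states the model. Section~\ref{sec:alg} gives the learning algorithm and shows its optimality. Section~\ref{sec:quality} treats the quality constraints, Section~\ref{sec:cases} works out special cases, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{System Model and Caching Problem}\label{sec:model}

The contents are $\mathcal N=\{1,\dots,N\}$ and the users are $\mathcal U=\{1,\dots,U\}$. In each slot the base station (BS) chooses an \emph{action} $(S,X)$. It consists of a cached set $S$ with $|S|\le C$ and, for each user $u$, a list $X_u$ of $R$ contents. As in~\cite{source}, a list may contain uncached contents.

User $u$ has an unknown preference distribution $p_u$ on $\mathcal N$ and an unknown acceptability $w_u$. These parameters form an \emph{instance}. A request of user $u$ has the distribution
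\begin{equation}\label{eq:q}
q_u(i)=\frac{w_u}{R}\ind\{i\in X_u\}+(1-w_u)p_u(i).
\end{equation}
In each slot, each user draws an independent copy of an integer random variable $M$ and makes that many independent requests. Given the action, the users act independently of each other and of the past. We assume $0\le M\le L$ and $\PP(M=L)>0$ for some $L\ge1$. The model of~\cite{source} corresponds to $M\equiv1$.

At the end of slot $t$ the BS observes only $Z_i(t)$, the total number of requests for content $i$, for each cached $i$. A \emph{policy} chooses each action, possibly at random, from the past actions and observations.

For a vector $x$ we write $x(A)=\sum_{i\in A}x(i)$. The \emph{load} of content $i$ is
\[
\mu_i=\sum_u(1-w_u)p_u(i),\qquad\text{so that }\mu(\mathcal N)\le U.
\]
Under every action, the means of the counts depend on the preferences only through $\mu$.

Let $\phi(z)=\E z^M$. The factorial cumulants $\kappa_j$ of $M$ are defined by $\log\phi(1+x)=\sum_{j\ge1}\kappa_jx^j/j!$. In particular, $\kappa_1=\E M$ and $\kappa_2=\Var M-\E M$. The \emph{order} of the traffic is
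\[
k=\min\{j\ge2:\kappa_j\ne0\}.
\]
Differentiating the series shows that the polynomial
\begin{equation}\label{eq:psi}
\psi(x)=\phi'(1+x)-\kappa_1\phi(1+x)
\end{equation}
vanishes at $0$ to order exactly $k-1$. It has degree $L$, so $2\le k\le L+1$. For $M\equiv1$ we have $\kappa_2=-1$ and $k=2$.

Throughout we assume
\begin{gather*}
U\ge2,\qquad 1\le R\le C,\qquad 2k\le C\le N/2,\\
\alpha\le w_u\le1-\alpha\quad\text{for all }u,
\end{gather*}
where $\alpha\in(0,1/2]$. Some condition on the $w_u$ is needed. If they all equal $1$, the preferences never affect a request. If they all equal $0$, the users are indistinguishable. The BS knows $\alpha$ and the law of $M$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on these two. We put $m=\lceil UR/N\rceil\asymp1+UR/N$.

\subsection{Preference Learning Problem}

Let $T^*(\eps)$ be the smallest number of slots after which some policy can output estimates $\hat p_u$ such that, on every instance,
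\[
\frac1U\sum_u\E\|\hat p_u-p_u\|_1\le\eps.
\]
Let $T^*_{\rm id}(\eps)$ be the same quantity when every hit also reveals the identity of the requesting user.

\subsection{Content Caching Problem}

The expected number of hits of an action is
\begin{equation}\label{eq:H}
H(S,X)=\kappa_1\Big(\mu(S)+\sum_u\frac{w_u|X_u\cap S|}{R}\Big).
\end{equation}
Given known thresholds $Q_u\in[0,1]$, the quality constraints of~\cite[Remark~3]{source} are
\begin{equation}\label{eq:quality}
p_u(X_u)\ge Q_u\quad\text{for all }u.
\end{equation}
We assume that they are feasible, and let $H^*$ be the maximum of~\eqref{eq:H} subject to~\eqref{eq:quality}. The regret and the violation of a policy are
\begin{align*}
\Reg(T)&=\E\sum_{t=1}^T\big(H^*-H(S(t),X(t))\big),\\
\Vio(T)&=\E\sum_{t=1}^T\sum_u\big(Q_u-p_u(X_u(t))\big)^+.
\end{align*}
The aim is to make both small.

\section{Algorithm Design}\label{sec:alg}

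To see the idea, let $M\equiv1$. For distinct cached contents $i$ and $j$,
\[
\operatorname{Cov}(Z_i,Z_j)=-\sum_uq_u(i)q_u(j).
\]
Suppose that $i$ is on no list, and put $j$ on the list of user $u$ in place of an uncached content. The covariance drops by exactly $w_u(1-w_u)p_u(i)/R$. For traffic of order $k$, a joint cumulant of order $k$ takes the place of the covariance. An efficient policy must measure many users at once, and must use lightly loaded contents in the role of $j$.

Let $\omega=\exp(2\pi\sqrt{-1}/k)$ and
\begin{gather*}
r=\min\Big\{R,\Big\lfloor\frac C{2k}\Big\rfloor\Big\},\qquad \rho=\frac rR,\\
G=\Big\lfloor\frac C{2kr}\Big\rfloor,\qquad D=\Big\lceil\frac U{mG}\Big\rceil.
\end{gather*}
Then $\rho\ge1/(4k)$ and $G\ge\max\{1,C/(4kR)\}$. Since $Dm\le m+U/G$ and $U/m\le N/R$, we have
\begin{equation}\label{eq:D}
UDm^{k-1}\lesssim\Pi,\qquad D\lesssim N/C.
\end{equation}
Fix $J=\lfloor N/(kr)\rfloor\ge4G$ disjoint sets of $kr$ contents, called \emph{bands}. Split each band $K$ into $k$ \emph{channels} $K_1,\dots,K_k$ of $r$ contents each. Split the users into \emph{groups} of at most $m$ users, and the groups into $D$ \emph{batches} of at most $G$ groups.

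The basic measurement is the experiment in Algorithm~\ref{alg:exp}. We prepare and schedule experiments with two procedures.

\emph{Pilot with parameter $n_0$.} Cache each content for exactly $n_0$ slots, recommending only uncached contents. This takes $\lceil N/C\rceil n_0$ slots. Let $\tilde\mu_i$ be the total count of content $i$ divided by $\kappa_1n_0$. Select the $2G$ bands with the smallest $\tilde\mu(K)$ and divide them into two families $\mathcal K_1,\mathcal K_2$ of $G$ bands.

\emph{Sweep with parameters $n$ and $1\le n_i\le n$.} Let $A_2$ be the union of the bands in $\mathcal K_1$, let $A_1=\mathcal N\setminus A_2$, and put
\[
n'=\max\Big\{n,\Big\lceil\frac{\sum_in_i}{\lfloor C/2\rfloor}\Big\rceil\Big\}.
\]
For $a=1,2$, list each $i\in A_a$ consecutively $n_i$ times, and deal this list cyclically into $n'$ \emph{probe sets}. Each probe set has at most $C/2$ elements, and $i$ lies in exactly $n_i$ of them. Run one experiment with the family $\mathcal K_a$ for each of these sets and each batch. Return the averages $\hat\theta_u(i)$, $\hat w_u$ and $\hat\mu_i$ of the outputs $\Theta_{ui}$, $W_u$ and $Z_i(1)/\kappa_1$, respectively. A sweep takes $2(k+1)Dn'$ slots.

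\begin{algorithm}[t]
\caption{Preference Learning with Recommendation}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE integers $n_0,n$
\STATE Run the pilot with parameter $n_0$.
\STATE Run one sweep with $n_i=n$ for all $i$.
\STATE For each $u$, output $\hat p_u=\hat\theta_u^+/\|\hat\theta_u^+\|_1$, or any distribution if $\hat\theta_u^+=0$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Subroutine: One Experiment ($k+1$ slots)}\label{alg:exp}
\begin{algorithmic}[1]
\REQUIRE a batch, $G$ bands, and a probe set $\mathcal P$ disjoint from these bands with $|\mathcal P|\le C/2$
\STATE Cache the bands and $\mathcal P$. Give each group of the batch its own band.
\STATE For each user $u$ of the batch, draw $l_u$ independently and uniformly from $\{1,\dots,k\}$, and set $\zeta_u=\omega^{l_u}$.
\STATE Recommend to $u$ channel $l_u$ of her band and $R-r$ uncached contents. Recommend $R$ uncached contents to each user outside the batch.
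\STATE Hold this action in slots $1,\dots,k$. For slot $k+1$, redraw the channels independently, leaving $\zeta_u$ unchanged.
\STATE For each user $u$ of the batch, with band $K$, and each $i\in\mathcal P$, compute
\begin{gather*}
Y(t)=\sum_{l=1}^k\omega^l\sum_{j\in K_l}Z_j(t),\\
\tilde Y=\sum_{t=1}^k\omega^tY(t),\qquad\tilde Z_i=\sum_{t=1}^k\omega^tZ_i(t).
\end{gather*}
\STATE Output $Z_i(1)/\kappa_1$ and
\begin{align*}
\Theta_{ui}&=\operatorname{Re}\big(\zeta_u\tilde Y^{k-1}\tilde Z_i\big)/(k\kappa_k\rho^{k-1}),\\
W_u&=\operatorname{Re}\big(\bar\zeta_u(Y(1)-Y(k+1))\big)/(\kappa_1\rho).
\end{align*}
\end{algorithmic}
\end{algorithm}

Define $\theta_u=w_u^{k-1}(1-w_u)p_u$. This is a multiple of $p_u$, so the normalization in Algorithm~\ref{alg:learn} removes the unknown acceptability.

\begin{lemma}\label{lem:est}
In an experiment, let user $u$ have band $K$, let $i\in\mathcal P$, and put $\lambda=m+\mu(K)$. Then
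\begin{align*}
\E\Theta_{ui}&=\theta_u(i),&\Var\Theta_{ui}&\lesssim\mu_i\lambda^{k-1},\\
\E W_u&=w_u,&\Var W_u&\lesssim\lambda,\\
\E Z_i(1)&=\kappa_1\mu_i,&\Var Z_i(1)&\lesssim\mu_i.
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:est}.\end{proof}

\begin{theorem}\label{thm:ub}
For every $\eps\in(0,1)$ there are $n_0$ and $n$ for which Algorithm~\ref{alg:learn} stops within $O\big(N^2\Pi/(C\eps^2)\big)$ slots and satisfies $\E\|\hat p_u-p_u\|_1\le\eps$ for every instance and every user.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ub}.\end{proof}

A general policy may use overlapping lists, adapt them to its observations, and examine the whole joint distribution of the counts. The next lemma limits what it can gain. Call an instance \emph{regular} if $w_u=1/2$ and $1/(2N)\le p_u(i)\le1/R$ for all $u,i$. For a given action, define
\begin{equation}\label{eq:tau}
\Lambda_u(j)=\sum_{v\in\mathcal U}\min\{q_u(j),q_v(j)\},\quad
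\tau_u=\sum_{j\in S}\frac{q_u(j)^2}{\Lambda_u(j)}.
\end{equation}
Here $\Lambda_u(j)$ is the traffic in which a request of $u$ for $j$ can hide, and $\tau_u$ measures how much the action singles out $u$.

\begin{lemma}\label{lem:info}
Fix a regular instance $(p_v)$ and any action.

(a) For all $u$ and all $j\in S$,
\[
\Lambda_u(j)\ge\frac U{4N},\qquad\tau_u\lesssim\frac1m,\qquad\sum_v\frac{q_v(j)^2}{\Lambda_v(j)}\le\frac4R.
\]

(b) Let $(p_v')$ be a regular instance that differs from $(p_v)$ only at two users $u,u'$, with $p'_u=p_u+2\delta$ and $p'_{u'}=p_{u'}-2\delta$. Suppose that $p_v/2\le p_v'\le2p_v$ for all $v$. Then the laws $P,P'$ of one slot's observation under the two instances satisfy
\[
\KL(P\|P')\lesssim(\tau_u+\tau_{u'})^{k-1}\sum_{j\in S}\frac{\delta(j)^2}{\min\{\Lambda_u(j),\Lambda_{u'}(j)\}}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:info}.\end{proof}

Part (a) gives $\sum_u\tau_u\le4C/R$. In effect, a cache can single out only about $C/R$ users at a time.

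\begin{theorem}\label{thm:lb}
For $0<\eps\le1/60$,
\[
T^*(\eps)\asymp\frac{N^2}{C\eps^2}\,\Pi,\qquad T^*_{\rm id}(\eps)\asymp\frac{N^2}{C\eps^2}.
\]
The lower bounds hold even if the BS is told that every $w_u$ equals $1/2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lb}.\end{proof}

\begin{remark}
Personalization is necessary. If all users receive the same list in each slot, as in~\cite[Section~IV]{source}, then permuting the users leaves the law of the observations unchanged. No estimator of the individual preferences is then consistent.
\end{remark}

\begin{remark}
For $M\equiv1$, Theorem~\ref{thm:ub} also holds when users choose within a list according to unknown position-dependent probabilities, such as the Zipf model in~\cite[Remark~2]{source}. Shuffling every list independently in every slot reduces that model to~\eqref{eq:q}.
\end{remark}

\section{Quality Constraints with Unknown Preferences and Acceptabilities}\label{sec:quality}

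We now maximize hits subject to~\eqref{eq:quality}. We assume $UR\ge C$, so that the lists have at least as many entries in total as the cache. Define
\begin{equation}\label{eq:beta}
\Gamma=\frac{\Pi R^2}{C},\qquad\beta=\max\Big\{1,\frac C{UR}\max_{|A|=R}\mu(A)\Big\}.
\end{equation}
The parameter $\beta$ measures how concentrated the demand is. It always lies in $[1,C/R]$, and it equals $1$ if $\mu_i\le U/C$ for all $i$.

Algorithm~\ref{alg:quality} does not know $\beta$. It probes popular contents more often than the others, which avoids paying a factor $N/C$ for scanning the library. The constants $c_0,c_1,c_2$ are specified in the appendix.

\begin{algorithm}[t]
\caption{Caching with Quality Constraints}\label{alg:quality}
\begin{algorithmic}[1]
\REQUIRE horizon $T$, thresholds $Q_u$; put $\ell=\log(NUT)$
\STATE Run the pilot with $n_0=\lceil c_0^{-1}N\log(4NT)\rceil$.
\STATE Put $\bar\mu_i=2(\tilde\mu_i+1/N)$. Compute $\bar\beta$ from~\eqref{eq:beta} with $\bar\mu$ in place of $\mu$, and put $\Gamma_0=\bar\beta m^{k-1}UR^2/C$.
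\STATE Put $n=\lceil\Gamma_0^{1/3}(T/(\ell D))^{2/3}\rceil$, $\eta=\sqrt{\Gamma_0/n}$, and $n_i=\lceil n\min\{1,C\bar\mu_i/U\}\rceil$.
\STATE Run $2\lceil c_1\ell\rceil+1$ sweeps. Let $\hat\theta_u(i),\hat w_u,\hat\mu_i$ be the medians of their outputs.
\STATE Clip $\hat w_u$ to $[\alpha,1-\alpha]$ and put $\hat p_u=\hat\theta_u/(\hat w_u^{k-1}(1-\hat w_u))$.
\STATE Find an action maximizing~\eqref{eq:H}, computed with $\hat w,\hat\mu$, subject to $\hat p_u(X_u)\ge Q_u-c_2\eta$ for all $u$. Use it in all remaining slots. If there is none, use any action.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regub}
If $UR\ge C$, then on every feasible instance Algorithm~\ref{alg:quality} satisfies
\[
\max\{\Reg(T),\Vio(T)\}\lesssim U(\beta\ell\,\Gamma)^{1/3}T^{2/3}+\frac{UN^2\ell}{C}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:regub}.\end{proof}

\begin{theorem}\label{thm:reglb}
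Let $N\ge51C$, $UR\ge50C$ and $T\ge\Gamma$. There are thresholds $(Q_u)$ such that every policy has
\[
\max\{\Reg(T),\Vio(T)\}\gtrsim U\Gamma^{1/3}T^{2/3}
\]
on some feasible instance with $\beta=1$ and all $w_u=1/2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:reglb}.\end{proof}

\begin{remark}
The leading terms of the two bounds differ by the factor $(\beta\ell)^{1/3}$. The lower bound holds even though a policy may offset its regret with extra hits obtained from infeasible lists. The upper bound is a statistical guarantee: the last step of Algorithm~\ref{alg:quality} solves one offline problem, whose computational cost we do not address.
\end{remark}

\section{Special Cases}\label{sec:cases}

We evaluate the bounds for three kinds of traffic.

\paragraph{One request per user per slot}
In the model of~\cite{source},
\[
T^*(\eps)\asymp
\begin{cases}
N^2U/(C\eps^2),&U\le C/R,\\
N^2U^2R/(C^2\eps^2),&U\ge C/R.
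\end{cases}
\]
The cost changes from linear to quadratic in $U$ when the cache can no longer hold a separate list for each user. Beyond this point, shorter lists make learning faster. Under the conditions of Theorem~\ref{thm:reglb}, the minimax rate of the constrained problem over instances with $\beta=1$ is
\[
\tilde\Theta\big(UR\,(UT/C)^{2/3}\big)
\]
for long horizons. The library size enters it only through a logarithm. The same rates hold for every bounded $M$ whose variance differs from its mean.

\paragraph{Traffic that protects the users}
Theorem~\ref{thm:ub} also says that removing identities from cache logs does not hide preferences from a party that controls the recommendations. For fixed $N,C,R,\eps$, that party needs $\Theta(U^k)$ slots. Let $M$ be the number of fixed points of a uniformly random permutation of $L$ objects. Then $\E M=1$ and $\phi(1+x)=\sum_{j=0}^Lx^j/j!$, so $\psi(x)=-x^L/L!$ and $k=L+1$. Hence $L+1$ is exactly the largest exponent attainable with at most $L$ requests per slot. For example, making zero or two requests with equal probability, in place of exactly one, raises the cost from $U^2$ to $U^3$.

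\paragraph{Poisson traffic}
This is the limiting case $k=\infty$. The counts are then independent Poisson variables, so their law depends on the preferences only through $\mu$. No policy can learn the individual preferences.

\section{Conclusion and Future Work}\label{sec:concl}

Personalized recommendations allow a base station to recover individual preferences from anonymous hit counts, without knowing the acceptabilities. Anonymity multiplies the required time by the factor $\Pi$ in~\eqref{eq:Pi}, up to constants. The same estimator and the same information bound give the minimax rate in $U$ and $T$, up to a logarithm, for caching under quality constraints.

We have not determined how the constants behave as the acceptabilities approach $0$ or $1$, or whether the factor $(\beta\ell)^{1/3}$ in Theorem~\ref{thm:regub} is necessary. It would also be useful to treat users whose activity is correlated.

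\begin{thebibliography}{99}
\bibitem{source} Pavamana K J and C. K. Singh, ``Recommendation aided caching using combinatorial multi-armed bandits,'' arXiv:2405.00080, 2024.
\bibitem{chatz} L. E. Chatzieleftheriou, M. Karaliopoulos, and I. Koutsopoulos, ``Jointly optimizing content caching and recommendations in small cell networks,'' \emph{IEEE Trans. Mobile Comput.}, vol.~18, 2019.
\bibitem{tsigkari} D. Tsigkari and T. Spyropoulos, ``An approximation algorithm for joint caching and recommendations in cache networks,'' \emph{IEEE Trans. Netw. Service Manag.}, vol.~19, 2022.
\bibitem{liu} D. Liu and C. Yang, ``A learning-based approach to joint content caching and recommendation at base stations,'' arXiv:1802.01414, 2018.
\bibitem{blasco} P. Blasco and D. G\"und\"uz, ``Content-level selective offloading in heterogeneous networks: Multi-armed bandit optimization and regret bounds,'' arXiv:1407.6154, 2014.
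\bibitem{bura} A. Bura, D. Rengarajan, D. Kalathil, S. Shakkottai, and J.-F. Chamberland, ``Learning to cache and caching to learn: Regret analysis of caching algorithms,'' arXiv:2004.00472, 2020.
\bibitem{esfandiari} H. Esfandiari, V. Mirrokni, and J. Schneider, ``Anonymous bandits for multi-user systems,'' arXiv:2210.12198, 2022.
\bibitem{danezis} G. Danezis, ``Statistical disclosure attacks,'' in \emph{Proc. IFIP SEC}, 2003.
\bibitem{lsda} F. P\'erez-Gonz\'alez and C. Troncoso, ``Understanding statistical disclosure: A least squares approach,'' in \emph{Proc. PETS}, 2012.
\bibitem{xu} C. Xu, H. Wang, and G. Zhou, ``What unlinked aggregates still prove: Ranker comparisons from exact and differentially private item counts,'' arXiv:2611.20388, 2026.
\bibitem{shvets} A. Shvets, ``Simultaneous reconstruction of shuffled histograms from a retained statistic: Exact leading coefficients for finite hypothesis families,'' arXiv:2603.13407, 2026.
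\bibitem{good} I. J. Good, ``A new formula for cumulants,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~78, 1975.
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{roos} B. Roos, ``On the rate of multivariate Poisson convergence,'' \emph{J. Multivariate Anal.}, vol.~69, 1999.
\bibitem{balle} B. Balle, J. Bell, A. Gasc\'on, and K. Nissim, ``The privacy blanket of the shuffle model,'' in \emph{Proc. CRYPTO}, 2019.
\bibitem{feldman} V. Feldman, A. McMillan, and K. Talwar, ``Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling,'' in \emph{Proc. FOCS}, 2021.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}

\begin{proof}
Content $i$ is on no list, so $q_v(i)=(1-w_v)p_v(i)$ and $\sum_vq_v(i)=\mu_i$. Only the group of $u$ is recommended contents of $K$, so $\sum_vq_v(K)\le\lambda$. The claims about $Z_i(1)$ follow because it is a sum of independent variables in $[0,L]$ with means $\kappa_1q_v(i)$.

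\emph{Mean of $\Theta_{ui}$.} Condition on $\zeta=(\zeta_v)$. Slots $1,\dots,k$ are then i.i.d. Write $(Y,Z_i)$ for the variables of one slot. By multilinearity and independence, a joint cumulant of order $j$ of $(\tilde Y,\tilde Z_i)$ equals $\sum_{t=1}^k\omega^{tj}$ times the corresponding cumulant of $(Y,Z_i)$. This factor is $0$ for $1\le j<k$ and is $k$ for $j=k$. The moment--cumulant formula therefore gives Good's identity
\[
\E[\tilde Y^{k-1}\tilde Z_i\mid\zeta]=k\operatorname{cum}(Y,\dots,Y,Z_i),
\]
with $k-1$ copies of $Y$.

We have $\log\E[e^{yY+zZ_i}\mid\zeta]=\sum_v\log\phi(1+x_v)$, where
\[
x_v=\sum_lq_v(K_l)(e^{y\omega^l}-1)+q_v(i)(e^z-1).
\]
Also $\log\phi(1+x)=\kappa_1x+\kappa_kx^k/k!+O(x^{k+1})$. The term $\kappa_1x_v$ contains no monomial involving both $y$ and $z$. The linear part of $x_v$ is $a_vy+q_v(i)z$, where $a_v=\sum_l\omega^lq_v(K_l)$. Extracting the coefficient of $y^{k-1}z$ gives
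\[
\operatorname{cum}(Y,\dots,Y,Z_i)=\kappa_k\sum_va_v^{k-1}q_v(i).
\]
For $v\ne u$, $a_v$ is independent of $\zeta_u$, so $\E[\zeta_ua_v^{k-1}]=0$. For $u$ itself, $a_u=\rho w_u\zeta_u+b_u$ with $b_u$ deterministic. Since $\E\zeta_u^j=0$ for $1\le j<k$ and $\zeta_u^k=1$, we get $\E[\zeta_ua_u^{k-1}]=(\rho w_u)^{k-1}$. Hence $\E\Theta_{ui}=\theta_u(i)$.

\emph{Variance of $\Theta_{ui}$.} Condition on $\zeta$ again. The pair $(\tilde Y,\tilde Z_i)$ is a sum of independent centered contributions of the users. The two components of user $v$'s contribution have modulus at most $kL$. Their expected moduli are at most $k\kappa_1q_v(K)$ and $k\kappa_1q_v(i)$.

A joint cumulant of at most $2k$ bounded variables is a fixed linear combination of products of moments. Its modulus is thus at most a constant times the expected modulus of any one of the variables. Cumulants add over users. So a joint cumulant of $\tilde Y,\tilde Z_i$ and their conjugates is $O(\mu_i)$ if it involves $\tilde Z_i$, and is $O(\lambda)$ if it involves $\tilde Y$ or its conjugate.

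Expand $\E[|\tilde Y|^{2k-2}|\tilde Z_i|^2\mid\zeta]$ over the partitions of its $2k$ factors. Partitions with a singleton contribute zero, and the others have at most $k$ blocks. The block containing $\tilde Z_i$ contributes $O(\mu_i)$. Every other block has at least two elements, so it contains $\tilde Y$ or its conjugate and contributes $O(\lambda)$. As $\lambda\ge1$, the total is $O(\mu_i\lambda^{k-1})$.

\emph{The statistic $W_u$.} We have $\E[Y(1)\mid\zeta]=\kappa_1\sum_va_v$, and $Y(k+1)$ is independent of $\zeta$. Hence $\E W_u=w_u$. Without conditioning, $Y(1)$ and $Y(k+1)$ are i.i.d., and each is a sum of independent contributions of the users. Therefore
\[
\E|Y(1)-Y(k+1)|^2\le2L\kappa_1\sum_vq_v(K)\lesssim\lambda.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

\begin{proof}
For a fixed set $A$ of contents, $\kappa_1n_0\tilde\mu(A)/L$ is a sum of independent $[0,1]$-valued variables, one for each user and pilot slot. With $c_0=\kappa_1/(5L)$, Bernstein's inequality gives, for $x>0$,
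\begin{equation}\label{eq:pilot}
\PP\big(|\tilde\mu(A)-\mu(A)|>\mu(A)/2+x\big)\le2e^{-c_0n_0x}.
\end{equation}
Call the pilot \emph{good} if $|\tilde\mu(K)-\mu(K)|\le\mu(K)/2+1$ for every band $K$.

At least $J/2\ge2G$ bands have $\mu(K)\le2U/J\le4km$. After a good pilot, their estimates are at most $6km+1$. Every selected band then has $\mu(K)\le12km+4$. Given the pilot, the experiments are independent. By Lemma~\ref{lem:est}, given a good pilot, a sweep returns unbiased estimates with
\begin{equation}\label{eq:var}
\begin{gathered}
\Var\hat\theta_u(i)\lesssim m^{k-1}\mu_i/n_i,\\
\Var\hat\mu_i\lesssim\mu_i/n_i,\qquad\Var\hat w_u\lesssim m/n.
\end{gathered}
\end{equation}

Take $n_0=\lceil c_0^{-1}\log(8N/\eps)\rceil$. The pilot is bad with probability at most $\eps/4$, which adds at most $\eps/2$ to the expected error. By the triangle inequality,
\[
\|\hat p_u-p_u\|_1\le\frac{2\|\hat\theta_u^+-\theta_u\|_1}{\|\theta_u\|_1}\le2\alpha^{-k}\|\hat\theta_u-\theta_u\|_1,
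\]
and this also holds when $\hat\theta_u^+=0$. Given a good pilot, the expectation of the right side is at most a constant times
\[
\sum_i\sqrt{m^{k-1}\mu_i/n}\le\sqrt{NUm^{k-1}/n}.
\]
It is therefore at most $\eps/2$ for some $n\asymp NUm^{k-1}/\eps^2$. The sweep takes $O(DnN/C)$ slots, which is $O(N^2\Pi/(C\eps^2))$ by~\eqref{eq:D}. The pilot takes $O((N/C)\log(8N/\eps))$ slots, which is within the same bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}\label{app:info}

In a regular instance, $1/(4N)\le q_v(j)\le1/R$ for every user and content. Since $N\ge2C$, each request misses the cache with probability at least $1/8$.

\begin{proof}[Proof of part (a)]
The bound $\Lambda_u(j)\ge U/(4N)$ is immediate. Together with $\Lambda_u(j)\ge q_u(j)$, it gives
\[
\tau_u\le\max_{j\in S}\frac{q_u(j)}{\Lambda_u(j)}\le\min\Big\{1,\frac{4N}{UR}\Big\}\lesssim\frac1m.
\]
For the last claim, suppose that $n$ users have $q_v(j)\in(x/2,x]$. Each of them has $\Lambda_v(j)\ge nx/2$, so together they contribute at most $2x$. Now sum over $x=2^{-l}/R$ for $l\ge0$.
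\end{proof}

For part (b), identify a request for $j\in S$ with the $j$th unit vector of $\mathbb Z^S$, and identify a miss, written $\bot$, with the zero vector. A \emph{request law} is a strictly positive distribution on $S\cup\{\bot\}$ with mass at least $1/8$ at $\bot$. Products of measures on $\mathbb Z^S$ denote convolutions, and $\one$ is the unit mass at zero. The observation in one slot thus has law $\prod_v\phi(q_v)$.

For a signed measure $\nu$ and a probability measure $P$, put
\[
\|\nu\|_P^2=\sum_z\nu(z)^2/P(z),
\]
with $0/0=0$. This expression is jointly convex in $(\nu,P)$. If $P\ge cP'$, then $\|\nu\|_P^2\le\|\nu\|_{P'}^2/c$. If $\Sigma$ has law $P$ and $\nu(z)=\E[g\ind\{\Sigma=z\}]$ for a random variable $g$, then
\begin{equation}\label{eq:proj}
\|\nu\|_P^2=\E\big[\E[g\mid\Sigma]^2\big]\le\E g^2.
\end{equation}
Applying~\eqref{eq:proj} to a sum of two independent variables gives
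\begin{equation}\label{eq:mult}
\|\nu\nu'\|_{PP'}\le\|\nu\|_P\|\nu'\|_{P'}.
\end{equation}
Finally, $\|P\|_P=1$, and every request law $q$ satisfies
\begin{equation}\label{eq:eight}
\|q-\one\|_q^2+1=\|\one\|_q^2=1/q(\bot)\le8.
\end{equation}

The next lemma bounds the effect of perturbing one request in a crowd whose members have different request laws.

\begin{lemma}\label{lem:smooth}
Let $q_0,q_1,\dots,q_n$ be request laws, $n\ge0$, and let $f$ be a signed measure on $S\cup\{\bot\}$ of total mass zero. Put $\Lambda(j)=\sum_{v=0}^n\min\{q_0(j),q_v(j)\}$. Then
\[
\|fq_1\cdots q_n\|^2_{q_0q_1\cdots q_n}\le288\sum_{j\in S}\frac{f(j)^2}{\Lambda(j)}.
\]
\end{lemma}

\begin{proof}
For $j\in S$, let $o_v(j)=\min\{q_0(j),q_v(j)\}$ and $f_v(j)=f(j)o_v(j)/\Lambda(j)$. Set $f_v(\bot)=-f_v(S)$, so that $f=\sum_{v=0}^nf_v$. Define
\[
B_v=\sum_{j\in S}\frac{f(j)^2o_v(j)}{\Lambda(j)^2},\quad\text{so that}\quad\sum_vB_v=\sum_{j\in S}\frac{f(j)^2}{\Lambda(j)}.
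\]
By Cauchy--Schwarz, $f_v(\bot)^2\le B_v\,o_v(S)\le B_v$. Hence both $\|f_v\|_{q_0}^2$ and $\|f_v\|_{q_v}^2$ are at most $9B_v$.

Let $\xi_v\sim q_v$ be independent, and let $\Sigma=\sum_{v=0}^n\xi_v$. Put $g_0=(f_0/q_0)(\xi_0)$ and, for $v\ge1$,
\[
g_v=\frac{f_v}{q_0}(\xi_0)\,\frac{q_v-\one}{q_v}(\xi_v)+\frac{\one}{q_0}(\xi_0)\,\frac{f_v}{q_v}(\xi_v),
\]
where the quotients are pointwise. For $v\ge1$, the signed measure $z\mapsto\E[g_v\ind\{\Sigma=z\}]$ equals
\[
\big(f_v(q_v-\one)+f_v\big)\prod_{v'\ne0,v}q_{v'}=f_vq_1\cdots q_n.
\]
For $v=0$ it equals $f_0q_1\cdots q_n$. So $g=\sum_vg_v$ represents $fq_1\cdots q_n$ in the sense of~\eqref{eq:proj}.

Given $\xi_0$, the variables $g_1,\dots,g_n$ are independent and centered, because $q_v-\one$ and $f_v$ have total mass zero. Thus $g_0,\dots,g_n$ are orthogonal. We have $\E g_0^2\le9B_0$, and~\eqref{eq:eight} gives $\E g_v^2\le2(72+72)B_v$. The claim follows from~\eqref{eq:proj}.
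\end{proof}

\begin{proof}[Proof of part (b)]
Regard $\delta$ as a measure on $S\cup\{\bot\}$, with $\delta(\bot)=-\delta(S)$.

\emph{Step 1: interpolation.} For $s\in[0,1]$, let $a=q_u+s\delta$ and $b=q_{u'}-s\delta$. These are request laws, and each is within a factor $2$ of its values at $s=0$ and $s=1$. Put
\[
F=\prod_{v\ne u,u'}\phi(q_v),\qquad P_s=\phi(a)\phi(b)F.
\]
Then $P_0=P$, $P_1=P'$ and $P_s\le4^LP_1$. Write $\dot P_s$ for the derivative in $s$. Since the KL divergence is at most the $\chi^2$ divergence,
\[
\KL(P\|P')\le\|P_0-P_1\|_{P_1}^2\le4^L\sup_s\|\dot P_s\|_{P_s}^2.
\]

\emph{Step 2: cancellation of the low-order terms.} We have $\dot P_s=\delta\,\Psi(a-\one,b-\one)F$, where
\begin{align*}
\Psi(x,y)&=\phi'(1+x)\phi(1+y)-\phi(1+x)\phi'(1+y)\\
&=\psi(x)\phi(1+y)-\phi(1+x)\psi(y).
\end{align*}
By the first expression, every monomial $x^gy^{g'}$ of $\Psi$ has $g,g'\le L$ and $g+g'\le2L-1$. By the second expression and the order of vanishing of~\eqref{eq:psi}, it has $g+g'\ge k-1$. The coefficients of $\Psi$ depend only on the law of $M$, and $P_s\ge\PP(M=L)^2a^Lb^LF$. It therefore suffices to bound, for each such monomial,
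\begin{equation}\label{eq:mono}
\big\|\delta(a-\one)^g(b-\one)^{g'}\one^{2L-1-g-g'}F\big\|^2_{a^Lb^LF}.
\end{equation}

Match the $2L$ factors preceding $F$ with the $2L$ factors of $a^Lb^L$, which we call their \emph{hosts}. Each $a-\one$ is hosted by an $a$, each $b-\one$ by a $b$, and the rest are matched arbitrarily. By~\eqref{eq:eight}, every factor other than $\delta$ has squared norm at most $8$ relative to its host. Select $k$ factors of total mass zero: $f_1=\delta$, and any $k-1$ factors $f_2,\dots,f_k$ of the form $a-\one$ or $b-\one$. Let $h_l$ be the host of $f_l$.

\emph{Step 3: splitting the crowd.} Give each user $v\ne u,u'$ an independent uniform colour in $\{1,\dots,k\}$. Let $\mathcal V_l$ be the set of users of colour $l$ who make at least one request. For fixed $l$, the users belong to $\mathcal V_l$ independently, each with probability $\PP(M\ge1)/k$.

Given the colours and the numbers of requests, the counts produced by the users other than $u,u'$ have a law of the form
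\[
F'=F''\prod_{l=1}^k\prod_{v\in\mathcal V_l}q_v,
\]
where $F''$ is a probability measure. Moreover $\E F'=F$. By joint convexity, \eqref{eq:mono} is at most the expectation of the same expression with $F'$ in place of $F$. Use~\eqref{eq:mult}, and apply Lemma~\ref{lem:smooth} to each $f_l$ with the host $h_l$ and the users in $\mathcal V_l$. This bounds~\eqref{eq:mono} by a constant times
\begin{equation}\label{eq:holder}
\E\prod_{l=1}^k\sum_{j\in S}\frac{f_l(j)^2}{\Lambda^{(l)}(j)}
\le\prod_{l=1}^k\sum_{j\in S}f_l(j)^2\big(\E\Lambda^{(l)}(j)^{-k}\big)^{1/k},
\end{equation}
where
\[
\Lambda^{(l)}(j)=h_l(j)+\sum_{v\in\mathcal V_l}\min\{h_l(j),q_v(j)\}.
\]
The inequality in~\eqref{eq:holder} is H\"older's inequality followed by Minkowski's.

\emph{Step 4: inverse moments.} The ratio $\Lambda^{(l)}(j)/h_l(j)$ is at least $1$ and is a sum of independent $[0,1]$-valued variables. Let $\lambda$ be its mean. By the Chernoff bound, its inverse $k$th moment is at most $(2/\lambda)^k+e^{-\lambda/8}\lesssim\lambda^{-k}$. Hence
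\[
\big(\E\Lambda^{(l)}(j)^{-k}\big)^{1/k}\lesssim1/\E\Lambda^{(l)}(j).
\]
If $h_l=a$, then $\E\Lambda^{(l)}(j)\gtrsim\Lambda_u(j)$. This is because $a\ge q_u/2$, and the only omitted term of $\Lambda_u(j)$, that of $u'$, is at most $q_u(j)$. Likewise $\E\Lambda^{(l)}(j)\gtrsim\Lambda_{u'}(j)$ if $h_l=b$.

The factor $l=1$ on the right of~\eqref{eq:holder} is thus at most a constant times the sum in the statement. For $l\ge2$, we have $f_l=h_l$ on $S$, with $a\le2q_u$ and $b\le2q_{u'}$. Each of these $k-1$ factors is therefore $O(\tau_u+\tau_{u'})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

This proof and that of Theorem~\ref{thm:reglb} use families of regular instances indexed by $\sigma\in\{\pm1\}^{\mathcal E}$. Each index $e=(u,u',i,i')\in\mathcal E$ consists of a pair of users and a pair of contents. Starting from a base instance, it adds $\sigma_eh$ to $p_u(i)$ and $p_{u'}(i')$, and subtracts $\sigma_eh$ from $p_u(i')$ and $p_{u'}(i)$. Flipping $\sigma_e$ is a change of the kind in Lemma~\ref{lem:info}(b), with $|\delta|=h$ on $\{i,i'\}$ and $\delta=0$ on the other contents.

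Fix a policy. Let $\PP_\sigma$ be the law of its history, including its internal randomness, and let $\sigma^e$ be $\sigma$ with coordinate $e$ flipped. Let $I_e(t)$ be the divergence $\KL(P\|P')$ between the one-slot laws under $\sigma$ and $\sigma^e$, for the action taken in slot $t$. We use the following form of Assouad's lemma.

\begin{lemma}\label{lem:assouad}
Suppose that $\E_\sigma\sum_{t\le T}\sum_eI_e(t)\le|\mathcal E|/2$ for all $\sigma$. If $\sigma$ is uniformly random, every guess $\hat\sigma$ computed from the history has at least $|\mathcal E|/4$ wrong coordinates in expectation.
\end{lemma}
\begin{proof}
By the chain rule, $\KL(\PP_\sigma\|\PP_{\sigma^e})=\E_\sigma\sum_tI_e(t)$. By Pinsker's inequality, the probabilities of guessing coordinate $e$ wrongly under $\sigma$ and under $\sigma^e$ sum to at least $1-\sqrt{\KL(\PP_\sigma\|\PP_{\sigma^e})/2}$. By Jensen's inequality, the average of this quantity over $\sigma$ and $e$ is at least $1/2$.
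\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The upper bound on $T^*$ is Theorem~\ref{thm:ub}. For the lower bound, let $\Delta=20\eps\le1/3$ and $h=\Delta/N$. Take uniform preferences as the base instance. Form $\lfloor U/2\rfloor$ disjoint pairs of users and $\lfloor N/2\rfloor$ disjoint pairs of contents. Let $\mathcal E$ contain every combination of a user pair and a content pair, so that $|\mathcal E|\ge UN/9$. All the instances are regular, and their entries differ by at most a factor $2$.

For a fixed pair of users, each cached content belongs to at most one index. Lemma~\ref{lem:info} therefore gives, for every action,
\begin{align}
\sum_eI_e(t)&\lesssim Ch^2\,\frac NU\,m^{2-k}\sum_u\tau_u\nonumber\\
&\lesssim\frac{C\Delta^2}{NU}\,m^{2-k}\min\Big\{U,\frac CR\Big\}\lesssim\frac{CU\Delta^2}{N\Pi}.\label{eq:sumI}
\end{align}
Thus Lemma~\ref{lem:assouad} applies whenever $T\le cN^2\Pi/(C\Delta^2)$, for a small constant $c>0$.

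Guess $\sigma_e$ to be the sign of $\hat p_u(i)-\hat p_u(i')$, breaking ties arbitrarily. A wrong guess implies
\[
|\hat p_u(i)-p_u(i)|+|\hat p_u(i')-p_u(i')|\ge2h.
\]
Distinct indices involve distinct entries. So on some instance the expected average error is at least
\[
\frac1U\cdot\frac{|\mathcal E|}4\cdot2h\ge\frac\Delta{18}>\eps.
\]
This proves the lower bound on $T^*$.

Now suppose that hits carry identities. Then $I_e(t)=0$ unless $i$ or $i'$ is cached. In that case, revealing all the requests of $u$ and $u'$ shows that $I_e(t)\lesssim\Delta^2/N$. So the final bound in~\eqref{eq:sumI} holds with $1$ in place of $\Pi$, and the same argument gives the lower bound on $T_{\rm id}^*$.

For the matching upper bound, run the pilot and keep separate counts for each user. This estimates $(1-w_u)p_u(i)$ without bias and with variance $O(p_u(i)/n_0)$. After normalization as in Appendix~\ref{app:ub}, the expected $\ell_1$ error is $O(\sqrt{N/n_0})$. Take $n_0\asymp N/\eps^2$.
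\end{proof}

\subsection{Proof of Theorem~\ref{thm:regub}}\label{app:regub}

\begin{proof}
Let $c_0$ be as in~\eqref{eq:pilot}, and apply that inequality to single contents with $x=1/N$. With probability at least $1-1/(2T)$,
\[
|\tilde\mu_i-\mu_i|\le\mu_i/2+1/N\quad\text{for all }i.
\]
Condition on such a pilot. Summing over each band shows that it is good. Also $\mu_i\le\bar\mu_i\le3\mu_i+4/N$, and hence
\begin{gather*}
\beta\le\bar\beta\le4\beta,\qquad\sum_in_i\le N+5Cn,\\
\mu_i/n_i\le(\mu_i+U/C)/n.
\end{gather*}

By Chebyshev's inequality, each output of a sweep is within two standard deviations of its mean with probability at least $3/4$. There are $UN+U+N$ outputs. For a large enough absolute constant $c_1$, Hoeffding's inequality shows that all the medians are within two standard deviations with probability at least $1-1/(2T)$.

On this event, \eqref{eq:var} and Cauchy--Schwarz give, for all $u$, all $|A|=R$ and all $|S|\le C$,
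\begin{align*}
|\hat\theta_u(A)-\theta_u(A)|&\lesssim\sqrt{\frac{m^{k-1}R(\mu(A)+UR/C)}n}\lesssim\eta,\\
|\hat w_u-w_u|&\lesssim\sqrt{m/n}\le\eta,\\
|\hat\mu(S)-\mu(S)|&\lesssim\sqrt{CU/n}\le U\eta.
\end{align*}
The last two lines use $UR\ge C$, which implies $\Gamma_0\ge mR\ge\max\{m,C/U\}$.

The function $w^{k-1}(1-w)$ is Lipschitz and at least $\alpha^k$ on $[\alpha,1-\alpha]$. So there is a constant $c_2$ such that $|\hat p_u(A)-p_u(A)|\le c_2\eta$ for all $u$ and all $|A|=R$. The estimate of $H$ has error $O(U\eta)$ for every action. Consequently, the optimal action is feasible in the last step of the algorithm. The selected action has regret $O(U\eta)$ and violation at most $2c_2U\eta$ per slot.

By~\eqref{eq:D}, the pilot and the sweeps take $O(\ell Dn+\ell N^2/C)$ slots. The algorithm simply stops if the horizon ends earlier. Any slot adds $O(U)$ to the regret and the violation, so the failure events add $O(U)$ in expectation. Both quantities are thus at most a constant times
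\[
U\Big(\ell Dn+T\eta+\frac{\ell N^2}C\Big)\lesssim U(\ell D\Gamma_0)^{1/3}T^{2/3}+\frac{U\ell N^2}C.
\]
Finally, $D\Gamma_0\lesssim\beta\Gamma$ by~\eqref{eq:D}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reglb}}\label{app:reglb}

\begin{proof}
\emph{Step 1: the instances.} Put
\begin{gather*}
\Delta=\tfrac14(\Gamma/T)^{1/3}\le\tfrac14,\qquad h=\Delta/(5R),\\
B=\lceil24C/R\rceil,\qquad\gamma=\lfloor U/(2B)\rfloor.
\end{gather*}
Then $B\le25C/R$, $\gamma\ge1$ and $\gamma\ge U/(4B)$, so that
\begin{equation}\label{eq:gamma}
\frac{UR}{100C}\le\gamma\le\frac{UR}{48C}.
\end{equation}
Form $B$ disjoint communities, each consisting of $\gamma$ pairs of users. Call these users \emph{members}, and let $U_0$ be the number of other users. Choose a set $\mathcal H$ of $C$ contents and, for each community, a \emph{niche} consisting of $R$ pairs of contents. All these sets can be disjoint, since $C+2RB\le51C\le N$. Write $\mathcal N_u$ for the niche of member $u$.

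A member has the base preferences and the threshold
\begin{gather*}
p_u(j)=\frac1{2N}+\frac{\ind\{j\in\mathcal H\}}{10C}+\frac{\ind\{j\in\mathcal N_u\}}{5R},\\
Q_u=\frac R{2N}+\frac{1+\Delta}5.
\end{gather*}
Every other user has $p_u(j)=9/(10N)+\ind\{j\in\mathcal H\}/(10C)$ and $Q_u=0$.

Perturb this instance as in Appendix~\ref{app:lb}, with one index for each pair of members and each pair of contents in their niche. Then $|\mathcal E|=\gamma BR\ge UR/4$. All the instances are regular, and their entries differ by at most a factor $2$. The list $X_u^*$ of the $R$ contents whose probability was raised for member $u$ has quality exactly $Q_u$, so the instances are feasible.

The loads do not depend on $\sigma$. For some $\mu_0\le U/(2N)$, they equal $\mu_0+U/(20C)$ on $\mathcal H$, $\mu_0+\gamma/(5R)$ on the niches, and $\mu_0$ elsewhere. They are all at most $U/C$, so $\beta=1$. Let $\mathcal M$ be the largest value of $\max\{\Reg(T),\Vio(T)\}$ over this family.

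\emph{Step 2: the cost of an action.} For an action and a member $u$, put
\[
n=|S\setminus\mathcal H|,\quad n_u=|S\cap\mathcal N_u|,\quad d_u=|X_u\setminus\mathcal N_u|.
\]
In the rest of the proof, sums over $u$ run over the members. Let $d=\sum_ud_u$, and define the \emph{cost} of the action as
\[
\chi=nU/C+d/R.
\]
Let $V$ be the total violation of the action. We have $Q_u-p_u(X_u)=\sum_{j\in X_u}(Q_u/R-p_u(j))$. The summand is $0$ on $X_u^*$, is $2h$ on the rest of $\mathcal N_u$, and is at least $1/(10R)\ge2h$ elsewhere. Since $|X_u|=|X_u^*|$, it follows that
\begin{equation}\label{eq:V}
V\ge\frac d{10R},\qquad V\ge h\sum_u|X_u\triangle X_u^*|.
\end{equation}

One feasible action caches $\mathcal H$, gives $X_u^*$ to each member, and gives subsets of $\mathcal H$ to the other users. Hence
\[
H^*/\kappa_1\ge C\mu_0+U/20+U_0/2.
\]
For an arbitrary action, $|X_u\cap S|\le n_u+d_u$ and $\sum_un_u\le2\gamma n$. Thus
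\[
\frac H{\kappa_1}\le C\mu_0+\frac{(C-n)U}{20C}+\frac{\gamma n}{5R}+\frac{U_0}2+\frac{2\gamma n+d}{2R}.
\]
By~\eqref{eq:gamma}, $6\gamma/(5R)\le U/(40C)$. Combining these bounds with~\eqref{eq:V} gives
\[
\frac{H^*-H}{\kappa_1}+6V\ge\frac{nU}{40C}+\frac d{10R}\ge\frac\chi{40}.
\]
Summing over the slots, we obtain for every $\sigma$
\begin{equation}\label{eq:cost}
\E_\sigma\sum_{t\le T}\chi(t)\lesssim\mathcal M.
\end{equation}

\emph{Step 3: the information is bounded by the cost.} For $j\in\mathcal N_u$, the community of $u$ alone gives $\Lambda_u(j)\gtrsim\gamma/R\gtrsim U/C$. By Lemma~\ref{lem:info},
\[
\sum_eI_e(t)\lesssim\frac{h^2C}{U}\,m^{2-k}\sum_un_u\tau_u.
\]
Split the sum defining $\tau_u$ into contents outside and inside $\mathcal H$, and use $n_u\le\min\{2R,n\}$. By Lemma~\ref{lem:info}(a), the $n$ cached contents outside $\mathcal H$ contribute at most $2R\cdot4n/R=8n$ to $\sum_un_u\tau_u$.

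For $j\in\mathcal H$ we have $\Lambda_u(j)\ge U/(20C)$ and $q_u(j)\le1/C+\ind\{j\in X_u\}/R$. These contents therefore contribute at most
\[
\sum_un_u\,\frac{40C}U\Big(\frac1C+\frac{d_u}{R^2}\Big)\le40n+\frac{80Cd}{UR}.
\]
Hence $\sum_un_u\tau_u\lesssim C\chi/U$. Since $UR\ge C$, we have $\Gamma\asymp U^2R^3m^{k-2}/C^2$. With~\eqref{eq:cost}, this yields
\[
\E_\sigma\sum_{t\le T}\sum_eI_e(t)\lesssim\frac{\Delta^2C^2\mathcal M}{R^2U^2m^{k-2}}\asymp\frac{\Delta^2R\,\mathcal M}{\Gamma}.
\]

\emph{Step 4: conclusion.} Suppose that $\mathcal M\le cU\Gamma/\Delta^2$ for a small enough constant $c>0$. Then Lemma~\ref{lem:assouad} applies. For each slot $t$, guess $\sigma_e=+1$ for $e=(u,u',i,i')$ exactly when $i\in X_u(t)$. This guess is wrong only if $i\in X_u(t)\triangle X_u^*$. By~\eqref{eq:V}, the expected violation in every slot, averaged over $\sigma$, is at least $h|\mathcal E|/4\ge\Delta U/80$. So $\mathcal M\ge\Delta UT/80$. Whether or not the supposition holds,
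\[
\mathcal M\gtrsim U\min\{\Gamma/\Delta^2,\Delta T\}\asymp U\Gamma^{1/3}T^{2/3}.\qedhere
\]
\end{proof}

\end{document}
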